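# How Little Is Needed to Justify Frozen-NTK Predictions of Training Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking random initializations by a frozen neural tangent kernel (NTK) is useful only if the frozen dynamics predict actual training. Anonymous (2026, Theorem 1) proves that they do for wide two-hidden-layer ReLU networks, in expectation and at any fixed learning rate, and identifies the limiting loss of the selected network. We give a shorter proof of the whole theorem. Its main step is a linearization inequality that holds for every initialization and every parameter vector, with a random coefficient whose moments all vanish as width grows. The training approximation then follows by direct induction. We need no high-probability event, parameter ball, count of changed gates, or separate estimate on a failure event. The kernel limit requires no Gaussian projection. The same proof covers all moments and zero bias variance. For positive bias variance, one more paragraph removes the logarithmic factor from the original rate.

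## 1 Introduction

A loss predictor lets us choose among several initializations before training any of them. To compute the expected loss of the winner, we must control the prediction error in expectation. A high-probability bound is not enough, because rare initializations could produce very large losses.

Theorem 1 of Anonymous (2026), which we call the source paper, provides this control. Its proof first treats a good event, on which training stays in a ball and few ReLU gates change. It then analyzes training again on the complementary event. There the bound on the eighth moment of the output is of order $w^{24\cdot5^H}$, for width $w$ and $H$ updates, and the good event is tuned to compensate.

We analyze training once. At distance $r$ from initialization, we bound the change in the Jacobian by $\Lambda(1+r)^3$. This holds for all $r$, and every moment of $\Lambda$ tends to zero. We may therefore take $r$ to be the random distance traveled by gradient descent. Sums and products preserve bounded moments, so each update inherits the bounds of the previous one.

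The paper contributes the following.

1. We derive this global bound from a scalar inequality for the ReLU gate. It replaces both parts of the original training analysis.
2. We compute the limiting NTK from one trace, without evaluating the dependence between gates and weights.
3. We recover every assertion of the original theorem, extend it to all moments and to zero bias variance, and slightly improve the accompanying rate.

Section 2 fixes the model, Sections 3–4 state the results, and Sections 5–6 cover earlier work and limitations. The supplement contains the complete proofs.

## 2 Model, updates, and scores

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$. Put $Y=(y_i)$, $v_i=(x_i,1)$, and $s_{ij}=v_i^\top v_j$. The hidden widths are $w_1=w$ and $w_2=2w$. The parameter $\theta=(W,V,c,a)$ consists of $W\in\mathbb R^{w\times(d+1)}$, $V\in\mathbb R^{2w\times w}$, and $c,a\in\mathbb R^{2w}$. The initial value $\theta_0$ has independent centered normal entries, with variances $2/(d+1)$, $1$, $\tau^2$, and $1$ in the four blocks.

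Let $\sigma(x)=\max(x,0)$ and $\sigma'(x)=\mathbf 1\{x>0\}$, applied coordinatewise. We write $\odot$ for the entrywise product and $\|\cdot\|$ for the Euclidean or Frobenius norm. The forward and backward passes are

$$
\begin{aligned}
z_{1i}&=Wv_i, & z_{2i}&=Vh_{1i}+c, & h_{\ell i}&=w_\ell^{-1/2}\sigma(z_{\ell i}),\\
q_{2i}&=a, & q_{1i}&=V^\top g_{2i}, & g_{\ell i}&=w_\ell^{-1/2}\sigma'(z_{\ell i})\odot q_{\ell i}.
\end{aligned}\tag{1}
$$

The output $F(\theta)$ has coordinates $f_i=a^\top h_{2i}$. Row $i$ of its Jacobian $J(\theta)$ has the blocks

$$
\big(g_{1i}v_i^\top,\ \ g_{2i}h_{1i}^\top,\ \ g_{2i},\ \ h_{2i}\big).\tag{2}
$$

With $\alpha=\eta/n$, gradient descent is

$$
\theta_{t+1}=\theta_t+\alpha J(\theta_t)^\top\big(Y-F(\theta_t)\big).\tag{3}
$$

Write $F_0=F(\theta_0)$, $J_0=J(\theta_0)$, and $K_0=J_0J_0^\top$. The actual and frozen outputs, and their losses, are

$$
\begin{aligned}
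F_t^{\rm act}&=F(\theta_t), & L_t^{\rm act}&=\|Y-F_t^{\rm act}\|^2/(2n),\\
F_t^{\rm fr}&=Y-(I-\alpha K_0)^t(Y-F_0), & S_t&=\|Y-F_t^{\rm fr}\|^2/(2n).
\end{aligned}
$$

We draw $M$ independent candidates and distinguish them by a further subscript $m$. The selected index $\widehat m_{w,k}$ is the smallest minimizer of $m\mapsto S_{k,m}$.

## 3 From finite-width training to the selected loss

For a covariance matrix $C$ with positive diagonal, set $\vartheta_{ij}=\arccos(C_{ij}/\sqrt{C_{ii}C_{jj}})$ and

$$
\mathcal R(C)_{ij}=\frac{\sqrt{C_{ii}C_{jj}}}{2\pi}\big[\sin\vartheta_{ij}+(\pi-\vartheta_{ij})\cos\vartheta_{ij}\big],\qquad
\mathcal P(C)_{ij}=\frac{\pi-\vartheta_{ij}}{2\pi}.
$$

The limiting matrices are

$$
C_1=\frac{2s}{d+1},\quad T=\mathcal R(C_1),\quad C_2=T+\tau^2\mathbf 1\mathbf 1^\top,\quad \Sigma=\mathcal R(C_2),\quad D_\ell=\mathcal P(C_\ell),
$$

$$
\overline K=\Sigma+D_2+T\odot D_2+s\odot D_1\odot D_2.\tag{4}
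$$

Both $C_1$ and $C_2$ have positive diagonal, even when $\tau=0$, because $s_{ii}\ge1$ and $T_{ii}=(C_1)_{ii}/2$.

**Theorem 1 (Width limits and expected loss after selection).** *Let $d,n,M,H$, the data, $\tau\ge0$, and $\eta\in[0,\infty)$ be fixed. Take independent $G_1,\dots,G_M\sim N(0,\Sigma)$ and put*

$$Q_{t,m}=\frac1{2n}\big\|(I-\alpha\overline K)^t(Y-G_m)\big\|^2 .$$

*As $w\to\infty$, the following hold for every finite $p\ge1$, with indices ranging over $0\le t\le H$ and $m\le M$.*

*(a) $\mathbb E\|K_{0,m}-\overline K\|^p\to0$ and $(F_{0,m},K_{0,m})_m\Rightarrow(G_m,\overline K)_m$.*

*(b) The array $S=(S_{t,m})$ converges in distribution to $Q=(Q_{t,m})$, and $\mathbb E\Psi(S)\to\mathbb E\Psi(Q)$ for each continuous $\Psi$ of polynomial growth.*

*(c) $\mathbb E\max_{t,m}\|F^{\rm act}_{t,m}-F^{\rm fr}_{t,m}\|^p\to0$ and $\mathbb E\max_{t,m}|L^{\rm act}_{t,m}-S_{t,m}|^p\to0$.*

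*(d) For $0\le k\le b\le H$,*

$$\mathbb EL^{\rm act}_{b,1}-\mathbb EL^{\rm act}_{k,\widehat m_{w,k}}\longrightarrow\mathbb EQ_{b,1}-\mathbb E\min_mQ_{k,m}.$$

The source theorem is the case $\tau>0$, with $p=2$ and $p=1$ in the two parts of (c). As there, the kernels may be singular and the dynamics need not contract.

**Proof roadmap.** For real $z,z',q$ and $\epsilon>0$,

$$
|\sigma'(z')-\sigma'(z)|\,|q|\ \le\ |q|\,\mathbf 1\{|z|\le\epsilon|q|\}+\frac{|z'-z|}{\epsilon}.\tag{5}
$$

We take $z$ and $q$ at initialization. The first term then does not depend on training, and the second is a Lipschitz bound. One pass through (1) gives Proposition 1 below, and induction on $t$ gives (c).

For (a), the contributions of $W,V,c$ to a kernel entry make up one quadratic form in $a$. Its trace is an average of gates multiplied by weights that converge in $L^1$ to a constant. Gates are bounded, so we can substitute that constant whatever the dependence. Parts (b) and (d) follow by uniform integrability.

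**Remark.** The table lists the steps that are removed. Section numbers on the left refer to the source paper's supplement.

| Original step | Replacement |
|---|---|
| Good event with coordinate maxima, small-ball counts, and union bounds (§3.1) | One second moment, for a single unit in each layer |
| Counting changed gates on a ball (§3.2) | Inequality (5) |
| Choosing a radius and keeping every update segment inside the ball (§3.3) | Not needed |
| Second analysis of training, with failure exponent $24\cdot5^H+4$ (§3.5) | Not needed |
| Separate limits for three Gram blocks (§§4.3–4.4) | One trace |
| Rank-two Gaussian projection for gate–weight dependence (§4.4) | The bound $0\le\sigma'\le1$ |

## 4 When the network follows its linearization

**Proposition 1 (Global linearization).** *Let $\tau\ge0$. There is a function $\Lambda\ge0$ of $\theta_0$, with $\mathbb E\Lambda^p$ finite and tending to zero for every finite $p\ge1$, such that for every value of $\theta_0$ and every displacement $\delta$,*

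$$
\begin{aligned}
\|J(\theta_0+\delta)-J_0\|&\le\Lambda\,(1+\|\delta\|)^3,\\
\|F(\theta_0+\delta)-F_0-J_0\delta\|&\le\Lambda\,(1+\|\delta\|)^4 .
\end{aligned}\tag{6}
$$

Because (6) holds pointwise, $\delta$ may be unbounded and may depend on $\theta_0$ in any way. Theorem 1 uses no rate for $\Lambda$, but one is easy to add.

**Proposition 2 (Rate without logarithms).** *If $\tau>0$, then for every finite $p\ge1$,*

$$\mathbb E\max_{t,m}\|F^{\rm act}_{t,m}-F^{\rm fr}_{t,m}\|^p=O(w^{-p/6}).$$

For $p=2$, Theorem 3.1 of the source paper's supplement gives $O(w^{-1/3}(1+\log w)^2)$. The uniform fourth-moment bounds in that theorem also follow from our proof (Section S3.4).

## 5 Related work

**Linearized training.** The source paper contains the only complete proof of its theorem that we know. We keep its outline: perturb the Jacobian, integrate along a segment, and compare two recursions. This outline is standard in lazy training (Chizat et al., 2019; Lee et al., 2019). We also keep its conditioning arguments for the output weights and its passage from scores to selected loss.

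Lee et al. (2019) and Arora et al. (2019) treat unbounded training times, but obtain high-probability bounds and assume a positive definite limiting kernel. Yang and Littwin (2021) derive almost-sure limits for general architectures from the Tensor Programs master theorem. Neither kind of conclusion implies convergence of expected losses. Golikov and Yang (2022) prove an $L^p$ master theorem for smooth nonlinearities. Mosig García et al. (2025) prove mean-square bounds for shallow smooth networks, again by treating a good event and its complement separately.

**Gate changes and moment bookkeeping.** A gate changes only if its preactivation starts near zero or moves far. This split appears in Allen-Zhu et al. (2019), in Telgarsky's (2021) treatment of shallow networks, and in the source paper. Inequality (5) is a weighted version of it. Scaling the threshold by $|q|$ removes the need to bound the largest backward coordinate. Computing with variables that have all moments is classical, and our notation is similar in spirit to the stochastic domination of Erdős et al. (2013). The chain rule for positive parts in Section S3.3 is also classical.

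**Kernels at initialization.** The Gaussian-process limit (Matthews et al., 2018) and the NTK recursion (Jacot et al., 2018) are well known, and we claim no novelty for these limits. Arora et al. (2019) and Yang (2020) handle gate–weight dependence by Gaussian conditioning. Section S4.2 is closer to the forward recursion of Jacot et al., which Huang et al. (2020) use with simultaneously growing widths. Terjék and González-Sánchez (2025) also collect the hidden-layer blocks into one quadratic form in the output weights.

## 6 Conclusion and future work

A linearization bound valid on the whole parameter space reduces convergence in expectation to an induction on moments. As in the source paper, the horizon and data are fixed as width grows. We do not claim that the exponent $1/6$ is optimal. Finding the sharp exponent and allowing the horizon to grow are natural next steps.

**AI use statement.** An AI system wrote this paper. The proofs have not been machine-checked.

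---

# Supplement: Complete Proofs

## S1 Plan of the supplement

Section S2 sets notation. Section S3 proves Proposition 1 and part (c) of Theorem 1. Section S4 proves (a), and Section S5 deduces (b) and (d). Section S6 proves Proposition 2 and is not needed for the theorem. We work with one candidate unless the index $m$ is shown.

## S2 Moment notation and standard facts

Let $X$ be a random scalar, vector, or matrix indexed by $w$. Its dimension may depend on $w$. We write

- $X=O_*(1)$ if $\sup_w\mathbb E\|X\|^p<\infty$ for every finite $p\ge1$;
- $X=o_*(1)$ if, in addition, $\|X\|\to0$ in probability;
- $X=O_*(r)$, for a possibly random $r\ge0$, if $\|X\|\le Zr$ for some $Z=O_*(1)$.

If $X=o_*(1)$, then all moments of $\|X\|$ tend to zero, by uniform integrability. By Hölder's inequality, a sum or product of a fixed number of $O_*(1)$ terms is $O_*(1)$, and $O_*(1)\,o_*(1)=o_*(1)$.

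We use two further rules. A scalar that is conditionally centered normal, with conditional variance $O_*(1)$, is $O_*(1)$. If $x\in\mathbb R^N$ has identically distributed coordinates $x(\mu)=O_*(1)$, then $N^{-1/2}x=O_*(1)$, since Jensen's inequality gives $\mathbb E\|N^{-1/2}x\|^p\le\mathbb E|x(1)|^p$ for $p\ge2$.

Besides elementary limit theorems, the proof of Theorem 1 uses three standard Gaussian facts. The original proof uses all three as well.

**(G1)** For $x\ge0$, $\mathbb P(\|V\|_{\rm op}>\sqrt w+\sqrt{2w}+x)\le2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). Hence $\beta:=1+w^{-1/2}\|V\|_{\rm op}=O_*(1)$.

**(G2)** If $a$ is a standard normal vector and $\Gamma$ is a fixed square matrix, then $\mathbb E(a^\top\Gamma a-\operatorname{tr}\Gamma)^2\le2\|\Gamma\|^2$. This follows by diagonalizing the symmetric part of $\Gamma$.

**(G3)** If $\xi\sim N(0,C)$ and $C$ has positive diagonal, then $\mathbb E\sigma(\xi_i)\sigma(\xi_j)=\mathcal R(C)_{ij}$ and $\mathbb E\sigma'(\xi_i)\sigma'(\xi_j)=\mathcal P(C)_{ij}$ (Cho and Saul, 2009). The formulas show that $\mathcal R$ and $\mathcal P$ are continuous at every such $C$, singular or not.

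## S3 Frozen and actual training over finitely many updates

In Sections S3.1–S3.3 we fix an input $i$ and omit its index. All network quantities are evaluated at $\theta_0$ unless stated otherwise.

### S3.1 Moments at initialization

Permuting the units of a hidden layer preserves the law of $\theta_0$. Thus the pairs $(z_\ell(\mu),q_\ell(\mu))$, $\mu\le w_\ell$, are identically distributed. We apply the rules of Section S2 layer by layer.

The coordinate $z_1(\mu)$ is $N(0,(C_1)_{ii})$, so $h_1=O_*(1)$. Given $W$, the coordinate $z_2(\mu)$ is $N(0,\|h_1\|^2+\tau^2)$, so $h_2=O_*(1)$. Given $(W,V,c)$, the output $f$ is $N(0,\|h_2\|^2)$, and each $q_\ell(\mu)$ is centered normal with variance at most $\beta^2$. With (1) and (2), this gives

$$
h_\ell,\quad q_\ell(1),\quad w_\ell^{-1/2}q_\ell,\quad g_\ell,\quad F_0,\quad J_0,\quad K_0\ =\ O_*(1).\tag{7}
$$

### S3.2 The gate inequality

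We first prove (5). Its left side vanishes unless the gates differ, in which case it equals $|q|$ and $|z|\le|z'-z|$. Then either the indicator equals one, or $|q|<|z|/\epsilon\le|z'-z|/\epsilon$. In both cases (5) holds.

Take $\epsilon=w^{-1/3}$ and define $\lambda_\ell\ge0$ by

$$
\lambda_\ell^2=\frac1{w_\ell}\sum_{\mu}q_\ell(\mu)^2\,\mathbf 1\{|z_\ell(\mu)|\le\epsilon|q_\ell(\mu)|\}.
$$

By (7), $\lambda_\ell=O_*(1)$. The summands are identically distributed, so Cauchy–Schwarz gives

$$
\mathbb E\lambda_\ell^2\le\big(\mathbb Eq_\ell(1)^4\big)^{1/2}\ \mathbb P\big(|z_\ell(1)|\le\epsilon|q_\ell(1)|\big)^{1/2}.
$$

The law of large numbers gives $\|h_1\|^2\to T_{ii}$ in probability. Hence, in both layers, $z_\ell(1)\Rightarrow N(0,(C_\ell)_{ii})$, a law with no atom at zero. Since $\epsilon q_\ell(1)\to0$ in probability, the probability in the last display tends to zero. Thus $\lambda_\ell=o_*(1)$. Restoring the input index, we set

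$$
\rho=w^{-1/6}+\sum_{i\le n}(\lambda_{1i}+\lambda_{2i})=o_*(1).
$$

### S3.3 The Jacobian at an arbitrary parameter

*Proof of Proposition 1.* Let $R=1+\|\delta\|$, and let $\Delta$ denote the change in a quantity from $\theta_0$ to $\theta_0+\delta$. Each of $\Delta W,\Delta V,\Delta c,\Delta a$ has norm at most $R$. We write $x\lesssim y$ if $x\le Zy$ for some $Z=O_*(1)$ that depends on $\theta_0$ but not on $\delta$. In particular, $w^{-1/2}\le\rho\lesssim1$.

*Forward pass.* The function $\sigma$ is 1-Lipschitz, $\|V\|_{\rm op}\le\beta\sqrt w$, and $\Delta z_2=V\Delta h_1+\Delta V(h_1+\Delta h_1)+\Delta c$. We obtain, in order,

$$
\|\Delta z_1\|\lesssim R,\qquad \|\Delta h_1\|\lesssim w^{-1/2}R,\qquad \|\Delta z_2\|\lesssim R^2,\qquad \|\Delta h_2\|\lesssim w^{-1/2}R^2 .
$$

*Backward pass.* In either layer,

$$
\Delta g_\ell=w_\ell^{-1/2}\Big[\sigma'(z_\ell+\Delta z_\ell)\odot\Delta q_\ell+\big(\sigma'(z_\ell+\Delta z_\ell)-\sigma'(z_\ell)\big)\odot q_\ell\Big].
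$$

Apply (5) to each coordinate of the second term. Since $\lambda_\ell\le\rho$ and $w_\ell^{-1/2}/\epsilon\le\rho$,

$$
\|\Delta g_\ell\|\le w^{-1/2}\|\Delta q_\ell\|+\rho\,(1+\|\Delta z_\ell\|).\tag{8}
$$

For $\ell=2$ we have $\Delta q_2=\Delta a$, so $\|\Delta g_2\|\lesssim\rho R^2$. For $\ell=1$ we have $\Delta q_1=V^\top\Delta g_2+\Delta V^\top(g_2+\Delta g_2)$, so

$$
w^{-1/2}\|\Delta q_1\|\le\beta\|\Delta g_2\|+w^{-1/2}R\,\|g_2+\Delta g_2\|\lesssim\rho R^3 .
$$

Then (8) gives $\|\Delta g_1\|\lesssim\rho R^3$. Finally,

$$
\|\Delta(g_2h_1^\top)\|\le\|\Delta g_2\|\,\|h_1+\Delta h_1\|+\|g_2\|\,\|\Delta h_1\|\lesssim\rho R^3 .
$$

All four blocks of (2) are now bounded. Summing over the $n$ inputs proves the first line of (6), with $\Lambda=O_*(\rho)=o_*(1)$.

*Output.* Along the segment $\theta_0+\gamma\delta$, $0\le\gamma\le1$, all preactivations, activations, and outputs are Lipschitz in $\gamma$. They are therefore all differentiable at almost every $\gamma\in(0,1)$. At such a point, each preactivation coordinate $\zeta$ satisfies $(\sigma\circ\zeta)'=\sigma'(\zeta)\zeta'$. This is clear if $\zeta\ne0$. If $\zeta=0$, then $\sigma\circ\zeta$ is at a minimum and both sides vanish. The chain rule thus holds almost everywhere, and

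$$
F(\theta_0+\delta)-F_0-J_0\delta=\int_0^1\big(J(\theta_0+\gamma\delta)-J_0\big)\delta\,d\gamma .
$$

The right side has norm at most $\Lambda R^4$. $\square$

### S3.4 Induction on the updates

*Proof of Theorem 1(c).* We claim that $\delta_t=\theta_t-\theta_0$ is $O_*(1)$ for each fixed $t$. This holds at $t=0$. If it holds at $t$, then (6) gives

$$
J(\theta_t)=J_0+O_*(\Lambda),\qquad F^{\rm act}_t=F_0+J_0\delta_t+O_*(\Lambda).\tag{9}
$$

Both quantities are $O_*(1)$ by (7), so (3) gives $\delta_{t+1}=O_*(1)$. This proves the claim, and with it (9), for every fixed $t$.

Subtracting consecutive instances of (9) and using (3),

$$
\begin{aligned}
F^{\rm act}_{t+1}-F^{\rm act}_t&=\alpha J_0J(\theta_t)^\top(Y-F^{\rm act}_t)+O_*(\Lambda)\\
&=\alpha K_0(Y-F^{\rm act}_t)+O_*(\Lambda).
\end{aligned}
$$

The frozen outputs obey the same recursion without the error term. Hence $E_t=F^{\rm act}_t-F^{\rm fr}_t$ satisfies $E_0=0$ and $E_{t+1}=(I-\alpha K_0)E_t+O_*(\Lambda)$. Since $K_0=O_*(1)$,

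$$
F^{\rm act}_t-F^{\rm fr}_t=O_*(\Lambda).\tag{10}
$$

Both outputs are $O_*(1)$, so factoring the difference of squares gives $L^{\rm act}_t-S_t=O_*(\Lambda)$. Both errors are therefore $o_*(1)$. Bounding each maximum over $(t,m)$ by the sum of its $M(H+1)$ terms proves (c). $\square$

## S4 Limits of the initial output and kernel

Fix inputs $i,j$. Put $e_\ell=\sigma'(z_{\ell i})\odot\sigma'(z_{\ell j})$, and let $\bar e_2$ be the average of the coordinates of $e_2$. Let $T_w$ and $\Sigma_w$ be the $n\times n$ Gram matrices of the first-layer and second-layer features $h_{1\cdot}$ and $h_{2\cdot}$.

### S4.1 Feature averages and the Gaussian limit

The rows of $W$ are independent and identically distributed (iid), so $T_w\to T$ in probability by the law of large numbers and (G3).

Given $W$, the $2w$ upper units have iid preactivation vectors across the $n$ inputs, with law $N(0,T_w+\tau^2\mathbf 1\mathbf 1^\top)$. Thus $(\Sigma_w)_{ij}$ and $\bar e_2$ are averages of $2w$ conditionally iid terms that are $O_*(1)$. Each differs from its conditional mean by $O(w^{-1/2})$ in $L^2$. The conditional covariance tends in probability to $C_2$, which has positive diagonal. By (G3),

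$$
\Sigma_w\to\Sigma,\qquad \bar e_2\to(D_2)_{ij}\qquad\text{in probability}.\tag{11}
$$

Given $(W,V,c)$, the vector $F_0$ is $N(0,\Sigma_w)$. Its characteristic function at $x$ is therefore $\mathbb E\exp(-x^\top\Sigma_wx/2)$. By bounded convergence, $F_0\Rightarrow N(0,\Sigma)$.

### S4.2 The kernel as one trace

*Proof of Theorem 1(a).* Taking the inner product of rows $i$ and $j$ in (2) gives

$$
(K_0)_{ij}=(\Sigma_w)_{ij}+g_{2i}^\top\Theta\,g_{2j},\qquad
\Theta=\big(1+(T_w)_{ij}\big)I+\frac{s_{ij}}w\,V\operatorname{diag}(e_1)V^\top .
$$

The second term equals $a^\top\Gamma a$, where

$$
\Gamma=\frac1{2w}\operatorname{diag}(\sigma'(z_{2i}))\,\Theta\,\operatorname{diag}(\sigma'(z_{2j}))
$$

is independent of $a$. By (G1) and (7), $\|\Theta\|_{\rm op}=O_*(1)$. Also $\|\Gamma\|^2\le2w\|\Gamma\|_{\rm op}^2\le\|\Theta\|_{\rm op}^2/(2w)$. So (G2) gives $a^\top\Gamma a-\operatorname{tr}\Gamma\to0$ in $L^2$.

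We have $\operatorname{tr}\Gamma=(2w)^{-1}\sum_\mu e_2(\mu)\Theta_{\mu\mu}$. The diagonal entries

$$
\Theta_{\mu\mu}=1+\frac1w\sum_{\nu\le w}\Big[\sigma(z_{1i}(\nu))\,\sigma(z_{1j}(\nu))+s_{ij}V_{\mu\nu}^2\,e_1(\nu)\Big]
$$

all have the same law. For fixed $\mu$ the brackets are iid, with a finite variance that does not depend on $w$. Since $V$ is independent of $W$, (G3) gives $\mathbb E\Theta_{\mu\mu}=\kappa:=1+T_{ij}+s_{ij}(D_1)_{ij}$. Using only $0\le e_2(\mu)\le1$, we obtain

$$
\mathbb E\,|\operatorname{tr}\Gamma-\kappa\bar e_2|\le\mathbb E|\Theta_{11}-\kappa|=O(w^{-1/2}).
$$

With (11), this shows that $(K_0)_{ij}\to\Sigma_{ij}+\kappa(D_2)_{ij}=\overline K_{ij}$ in probability. By (7), $K_0-\overline K=o_*(1)$, which gives convergence in every $L^p$. Slutsky's theorem gives $(F_0,K_0)\Rightarrow(G_1,\overline K)$, and independence of the candidates gives the joint limit. $\square$

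## S5 Scores and selection

*Proof of Theorem 1(b) and (d).* The array $S$ is a fixed polynomial function of $(F_{0,m},K_{0,m})_m$, and $Q$ is the same function of $(G_m,\overline K)_m$. Thus $S\Rightarrow Q$ by (a), and $S=O_*(1)$ by (7). If $\Psi$ is continuous with polynomial growth, then $\Psi(S)\Rightarrow\Psi(Q)$ and $\Psi(S)=O_*(1)$. Uniform integrability proves (b).

Now take $\Psi(S)=S_{b,1}-\min_mS_{k,m}$. Because $\widehat m_{w,k}$ attains the minimum,

$$
\big|L^{\rm act}_{b,1}-L^{\rm act}_{k,\widehat m_{w,k}}-\Psi(S)\big|\le2\max_{t,m}|L^{\rm act}_{t,m}-S_{t,m}|.
$$

Taking expectations and applying (b) and (c) proves (d). This completes the proof of Theorem 1. $\square$

## S6 The rate for positive bias variance

*Proof of Proposition 2.* By (10) and $\Lambda=O_*(\rho)$, it suffices to show that $\lambda_\ell^2=O_*(\epsilon)$ for each input, where $\epsilon=w^{-1/3}$.

Let $\psi(z)=(1+z^2/\epsilon^2)^{-1}$ and $\bar\psi=w_\ell^{-1}\sum_\mu\psi(z_\ell(\mu))$. For all real $z,q$,

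$$q^2\,\mathbf 1\{|z|\le\epsilon|q|\}\le(q^2+q^4)\,\psi(z).$$

Given $(W,V,c)$, the vector $z_\ell$ is fixed and each $q_\ell(\mu)$ is centered normal with variance at most $\beta^2$. Minkowski's inequality therefore gives a constant $B_p$, depending only on $p$, such that

$$
\mathbb E\big[\lambda_\ell^{2p}\mid W,V,c\big]\le B_p\,(\beta^4\bar\psi)^p.\tag{12}
$$

The coordinates of $z_1$ are iid normal with variance at least $2/(d+1)$. Given $W$, those of $z_2$ are iid normal with variance at least $\tau^2$. Their densities are uniformly bounded and $\int\psi=\pi\epsilon$. Hence the mean of $\psi(z_\ell(\mu))$, conditional on $W$ when $\ell=2$, is at most $B\epsilon$ for a constant $B$. Hoeffding's inequality for independent variables in $[0,1]$ gives

$$\mathbb P\big(\bar\psi>B\epsilon+xw^{-1/2}\big)\le e^{-2x^2},\qquad x\ge0.$$

Since $w^{-1/2}\le\epsilon$, we have $\bar\psi=O_*(\epsilon)$. Taking expectations in (12) and using $\beta=O_*(1)$ gives $\lambda_\ell^2=O_*(\epsilon)$. $\square$
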